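# NONCONVEX LIPSCHITZ FUNCTIONS WITH ZERO GENERALIZED HESSIAN, AND SECOND-ORDER CHARACTERIZATIONS OF CONVEXITY AND QUASICONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge2$, we construct Lipschitz functions on $\mathbb R^n$ that are quasiconvex on no ball, although their Mordukhovich generalized Hessian is everywhere the zero linear map. Hence no pointwise condition on this Hessian characterizes convexity, quasiconvexity or pseudoconvexity of locally Lipschitz functions. In contrast, a continuous function on $\mathbb R^n$ is convex if and only if the generalized Hessian of the indicator of its epigraph is positive semidefinite. Together with the classical side conditions at critical points, this yields second-order characterizations of all locally Lipschitz quasiconvex and pseudoconvex functions on $\mathbb R^n$. Finally, a Banach space is Asplund if and only if every $C^1$ function on it with positive semidefinite regular second-order subdifferential is convex.

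2020 *Mathematics subject classification*: primary 26B25; secondary 46B22, 47H05, 49J52, 49J53.

*Keywords and phrases*: generalized Hessian, coderivative, positive semidefinite property, quasiconvexity, Asplund space.

## 1. Introduction

A $C^2$ function is convex exactly when its Hessian is positive semidefinite. For nonsmooth functions, the usual substitute for the Hessian is Mordukhovich's second-order subdifferential $\partial^2f$ [12], and the test becomes
$$\langle z,u\rangle\ge0\quad\text{for all }(x,y)\in\operatorname{gph}\partial f\text{ and }z\in\partial^2f(x,y)(u).\tag{1.1}$$
Poliquin and Rockafellar [17] proved that convex functions on $\mathbb R^n$ satisfy (1.1). The study of the converse goes back to Chieu *et al.* [4]. It holds for $C^{1,1}$ functions [4], for $C^1$ functions [5] and for approximately convex functions [13], and its analogue for mappings holds under hypomonotonicity [6].

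For quasiconvexity and pseudoconvexity, Khanh and Phat [11] treated $C^{1,1}$ functions. Nadi and Zafarani [14] treated approximately convex functions on separable reflexive spaces, using coderivatives of the Clarke subdifferential.

All these coderivative criteria assume some regularity beyond Lipschitz continuity. Tests of other kinds avoid this, such as those based on jets [1] or on the variational modulus of convexity [15]. We ask whether generalized Hessians can also recognize convexity and its generalizations without such an assumption. The answer depends on which mapping is differentiated.

* **The limiting subdifferential fails, whatever pointwise condition is imposed.** For $n\ge2$, there are nowhere quasiconvex Lipschitz functions on $\mathbb R^n$ with $\partial^2f(x,y)(u)=\{0\}$ for all $(x,y)\in\operatorname{gph}\partial f$ and all $u$, exactly as for an affine function (Theorem 4.2). Their subdifferential graphs have locally finite $(n+1)$-dimensional measure. This size is critical: for locally Lipschitz $f$, (1.1) implies convexity when that measure is zero (Theorem 4.4).
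* **The normal cone to the epigraph succeeds** for every continuous function on $\mathbb R^n$ (Theorem 3.3). Applied to level sets, this characterizes locally Lipschitz quasiconvex and pseudoconvex functions on $\mathbb R^n$, with no approximate convexity and with side conditions only at critical points (Theorem 3.8).
* **The Clarke subdifferential succeeds** for every locally Lipschitz function on $\mathbb R^n$, once a pointwise symmetry condition is added to positive semidefiniteness (Theorem 3.4).

We also prove that the regular version of (1.1) implies convexity for all $C^1$ functions on a Banach space only if the space is Asplund (Theorem 5.3). This is the converse of the sufficiency theorem of [5].

Section 2 fixes the notation. Section 3 contains the characterizations and Section 4 the functions with zero generalized Hessian; both are finite-dimensional. Section 5 treats Banach spaces.

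## 2. Basic definitions

We follow [12, 18]. Let $X$ be a real Banach space. The regular normal cone to $S\subseteq X$ at $\bar x\in S$ is
$$\widehat N(\bar x;S):=\{x^*\in X^*:\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)\text{ for }x\in S\}.$$
In finite dimensions, the limiting normal cone $N(\bar x;S)$ consists of all limits of vectors $y_k\in\widehat N(x_k;S)$ with $x_k\to\bar x$ in $S$.

**Definition 2.1.** The regular coderivative of $F:X\rightrightarrows X^*$ at $(x,y)\in\operatorname{gph}F$ is
$$\widehat D^*F(x,y)(u):=\{z\in X^*:(z,-u)\in\widehat N((x,y);\operatorname{gph}F)\},\qquad u\in X^{**}.$$
Replacing $\widehat N$ by $N$ gives the limiting coderivative $D^*F(x,y)$.

The regular, limiting and Clarke subdifferentials are denoted by $\widehat\partial f$, $\partial f$ and $\partial_cf$, and the Clarke directional derivative by $f^\circ$. A point $x$ is *critical* if $0\in\partial_cf(x)$.

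**Definition 2.2.** The regular second-order subdifferential and the generalized Hessian of $f$ are
$$\widehat\partial^2f:=\widehat D^*\widehat\partial f\quad\text{and}\quad\partial^2f:=D^*\partial f.$$
In particular, for the indicator function $\delta_S$ of a set, $\partial^2\delta_S$ is the coderivative of $N(\cdot\,;S)$.

**Definition 2.3.** A mapping $H:X^{**}\rightrightarrows X^*$ is *positive semidefinite* if $\langle z,u\rangle\ge0$ whenever $z\in H(u)$. It is *balanced* if $-u\in\operatorname{cl}\operatorname{dom}H$ whenever $u\in\operatorname{dom}H$.

Throughout, $\Omega$ is a nonempty open convex subset of $\mathbb R^n$, and $e_1,\dots,e_n$ is the standard basis. A function is *quasiconvex* if its sublevel sets are convex. A locally Lipschitz function is *pseudoconvex* if $f(x')\ge f(x)$ whenever $\langle y,x'-x\rangle\ge0$ for some $y\in\partial_cf(x)$.

We use the following standard facts.

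**(F1)** Let $\varphi$ be real-valued and lower semicontinuous on an open convex subset of an Asplund space, and fix a vector $u$. If $\langle z,u\rangle\ge0$ for all $x$ and all $z\in\widehat\partial\varphi(x)$, then $t\mapsto\varphi(x+tu)$ is nondecreasing. This follows from the approximate mean value theorem [12, Theorem 3.49].

**(F2)** In $\mathbb R^n$, $y\in\widehat\partial\varphi(x)$ if and only if $\varphi-\psi$ has a local minimum at $x$ for some $C^1$ function $\psi$ with $\nabla\psi(x)=y$, and the minimum can be made strict [18, Proposition 8.5]. Consequently, if continuous functions $\varphi_k$ converge locally uniformly to $\varphi$, then each point of $\operatorname{gph}\widehat\partial\varphi$ is a limit of points $(x_k,y_k)\in\operatorname{gph}\widehat\partial\varphi_k$.

**(F3)** A lower semicontinuous function $\Omega\to\mathbb R$ has regular subgradients on a dense set, and it is continuous at each point of a dense $G_\delta$ set.

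**(F4)** A continuous $f:\Omega\to\mathbb R$ is locally Lipschitz if $\operatorname{epi}f$ has no limiting normal $(y,0)$ with $y\ne0$ [18, Theorem 9.13]. For locally Lipschitz $f$, the mappings $\partial f$ and $\partial_cf=\operatorname{conv}\partial f$ are upper semicontinuous with nonempty compact values. Each is monotone if and only if $f$ is convex [7, Proposition 2.2.9].

## 3. Second-order characterizations without approximate convexity

As in [14], we work with marginal functions. Let $F:\Omega\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact values, and put
$$m_u(x):=\min\{\langle y,u\rangle:y\in F(x)\},\qquad M_u(x):=\{y\in F(x):\langle y,u\rangle=m_u(x)\}.$$
Then $m_u$ is lower semicontinuous and locally bounded. If $y\in M_u(x)$ and $y'\in F(x')$, then $\langle y'-y,u\rangle\ge m_u(x')-m_u(x)$. This gives the inclusion of [14, Lemma 3.8],
$$\widehat\partial m_u(x)\subseteq\widehat D^*F(x,y)(u)\qquad\text{for }y\in M_u(x).\tag{3.1}$$

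**Lemma 3.1.** *Let $F$ be as above and single valued on a dense subset of $\Omega$. Suppose that*
$$\langle z,u\rangle\ge0\quad\text{for all }u\in\mathbb R^n,\ x\in\Omega,\ z\in\widehat\partial m_u(x).\tag{3.2}$$
*Then $F$ is monotone. Condition (3.2) holds if $\widehat D^*F$ is everywhere positive semidefinite.*

**Proof.** The last assertion follows from (3.1). Let $F(c)=\{v\}$ and $y\in F(x)$, and put $u=x-c$. By (F1),
$$\langle v,u\rangle=m_u(c)\le m_u(x)\le\langle y,u\rangle,$$
so $\langle y-v,x-c\rangle\ge0$.

Now take $y_i\in F(x_i)$ for $i=1,2$. Let such points $c$ tend to $(x_1+x_2)/2$, and pass to a subsequence along which their values converge to some $\bar v$. Then $\langle y_1-\bar v,x_1-x_2\rangle\ge0$ and $\langle y_2-\bar v,x_2-x_1\rangle\ge0$. Adding these inequalities proves the lemma. □

The next lemma supplies the necessary conditions. Its semidefiniteness assertion is due to Poliquin and Rockafellar [17]. The subspaces that limiting Jacobians produce inside a coderivative were studied in [10].

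**Lemma 3.2.** *If $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, then $D^*T(x,y)$ is positive semidefinite and balanced at every $(x,y)\in\operatorname{gph}T$.*

**Proof.** Fix $\lambda>0$, and put $J=(I+\lambda T)^{-1}$ and $p=x+\lambda y$. By Minty's theorem, $J$ is defined on $\mathbb R^n$ and $2J-I$ is nonexpansive. A linear change of variables gives
$$z\in D^*T(x,y)(u)\iff-u\in D^*J(p)(-u-\lambda z).\tag{3.3}$$
Let $\mathcal J$ be the set of limits of Jacobians of $J$ at points tending to $p$. For every $w$, the set $D^*J(p)(w)$ contains $\{A^\top w:A\in\mathcal J\}$ and lies in its convex hull [18, Theorem 9.62].

Take $z\in D^*T(x,y)(u)$ and set $w=u+\lambda z$. Then $u$ is a convex combination $\sum c_iu_i$ of vectors $u_i=A_i^\top w$ with $A_i\in\mathcal J$. Since $\|2A_i^\top-I\|\le1$, we have $\|u_i\|^2\le\langle w,u_i\rangle$. Hence
$$\sum c_i\|u_i-u\|^2=\sum c_i\|u_i\|^2-\|u\|^2\le\langle w,u\rangle-\|u\|^2=\lambda\langle z,u\rangle.$$
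In particular, $\langle z,u\rangle\ge0$.

Moreover, $u_i\in D^*J(p)(w)$, so $-u_i\in\operatorname{dom}D^*T(x,y)$ by (3.3). The distance from $-u$ to this domain is therefore at most $(\lambda\langle z,u\rangle)^{1/2}$. Let $\lambda\to0$. □

We now characterize convexity for all continuous functions. The proof uses penalization, as in the theory of viscosity solutions.

**Theorem 3.3.** *Let $f:\Omega\to\mathbb R$ be continuous and let $E=\operatorname{epi}f$. Then $f$ is convex if and only if $\partial^2\delta_E(\xi,\eta)$ is positive semidefinite for all $\xi\in E$ and all nonzero $\eta\in N(\xi;E)$.*

**Proof.** For necessity, apply Lemma 3.2 to the normal cone mapping of the closed convex set $\operatorname{cl}E$.

For sufficiency, let $G=\operatorname{gph}N(\cdot\,;E)$. Write $\xi=(x,t)$ and $\eta=(y,-s)$. On $G$ we have $s\ge0$, and $t=f(x)$ whenever $\eta\neq0$. Suppose that a $C^1$ function $\Psi$ has a local maximum relative to $G$ at a point with $\eta\ne0$. Then $\nabla\Psi$ is a regular normal to $G$ there, and the hypothesis gives
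$$\langle\nabla_\xi\Psi,\nabla_\eta\Psi\rangle\le0.\tag{3.4}$$

*Step 1: $f$ is locally Lipschitz.* Suppose that $(y_0,0)\in N((x_0,f(x_0));E)$ with $\|y_0\|=1$. Take a closed ball in $\Omega$ with centre $x_0$ and radius $r$, and let $\omega$ be the oscillation of $f$ on it. Choose $a>\omega/r^2$ and $k>\omega(1+2ar)$. Maximize
$$\Psi=t-a\|x-x_0\|^2-ks/\|y\|$$
over the compact part of $G$ where $\|x-x_0\|\le r$, $\|y\|=1$ and $s\le1$.

The maximum is at least $f(x_0)$, so a maximizer satisfies $a\|x-x_0\|^2+ks\le\omega$. Thus $\|x-x_0\|<r$ and $s<1$. Both $G$ and $\Psi$ are invariant under positive scaling of $\eta$, so this is a local maximizer relative to $G$. At this point,
$$\langle\nabla_\xi\Psi,\nabla_\eta\Psi\rangle=\langle(-2a(x-x_0),1),(ksy,k)\rangle\ge k-2ar\omega>0,$$
contrary to (3.4). By (F4), $f$ is locally Lipschitz.

*Step 2: an inequality for the marginal functions of $F=\partial f$.* Let $\tau\in\mathbb R$ and $\varphi\in C^1$, and suppose that $m_u-\tau f-\varphi$ has a local minimum at $\bar x$. Choose $\bar y\in M_u(\bar x)$. Points of $G$ with $s>0$ satisfy $y/s\in\partial f(x)$. Hence
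$$\Psi=\varphi(x)+\tau t-\langle y,u\rangle/s$$
has a local maximum relative to $G$ at $((\bar x,f(\bar x)),(\bar y,-1))$. There, $\nabla_\xi\Psi=(\nabla\varphi(\bar x),\tau)$ and $\nabla_\eta\Psi=-(u,\langle\bar y,u\rangle)$. So (3.4) gives
$$\langle\nabla\varphi(\bar x),u\rangle+\tau m_u(\bar x)\ge0.\tag{3.5}$$
Taking $\tau=0$ and using (F2), we obtain (3.2).

*Step 3: $\partial f$ is densely single valued.* Let $x_0$ be a strict local maximizer of $f-\psi$ for some $\psi\in C^1$. Such points are dense, by (F2) and (F3) applied to $-f$.

Fix $u$, and let $x_k$ minimize $m_u-k(f-\psi)$ on a small closed ball about $x_0$. Since $m_u$ is bounded there, $x_k\to x_0$. Comparison with $x_0$ gives $m_u(x_k)\le m_u(x_0)$. For large $k$, (3.5) with $\tau=k$ and $\varphi=-k\psi$ gives $m_u(x_k)\ge\langle\nabla\psi(x_k),u\rangle$.

Therefore $m_u(x_0)\ge\langle\nabla\psi(x_0),u\rangle$ for every $u$, which forces $\partial f(x_0)=\{\nabla\psi(x_0)\}$. By Lemma 3.1 and (F4), $f$ is convex. □

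For coderivatives of the Clarke subdifferential, which are used in [14], balancedness takes the place of approximate convexity.

**Theorem 3.4.** *Let $F:\Omega\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Then $F$ is monotone if and only if $D^*F(x,y)$ is positive semidefinite and balanced at every $(x,y)\in\operatorname{gph}F$.*

*In particular, a locally Lipschitz $f:\Omega\to\mathbb R$ is convex if and only if $D^*\partial_cf$ is everywhere positive semidefinite and balanced.*

**Proof.** If $F$ is monotone, it agrees on $\Omega$ with any maximal monotone extension [16, Lemma 7.7]. So Lemma 3.2 applies.

For the converse, by Lemma 3.1 it suffices to show that $F$ is densely single valued. Fix $u$. Let $\widehat\partial m_u(x)\ne\emptyset$ and $y\in M_u(x)$. By (3.1) and balancedness, there are $(x_k,y_k,u_k)\to(x,y,-u)$ with $\widehat D^*F(x_k,y_k)(u_k)\ne\emptyset$.

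Then $-u_k$ is normal to the convex set $F(x_k)$ at $y_k$, so $m_{u_k}(x_k)=\langle y_k,u_k\rangle$. Since $F$ is locally bounded,
$$m_{-u}(x_k)\to-\langle y,u\rangle=-m_u(x).$$
Such points $x$ are dense. Hence $m_{-u}(x_0)=-m_u(x_0)$ at every common continuity point $x_0$ of $m_u$ and $m_{-u}$. This means that $\langle\cdot,u\rangle$ is constant on $F(x_0)$. Now take $u=e_1,\dots,e_n$ and use (F3). □

**Example 3.5.** Continuity cannot be weakened to lower semicontinuity in Theorem 3.3. Let $f(x)=1/|x|$ for $x\ne0$ and $f(0)=0$. Its epigraph is a union of three disjoint closed convex sets, so the second-order condition holds.

**Example 3.6.** Balancedness cannot be omitted from Theorem 3.4. Let $F\equiv[-1,1]$ on $\mathbb R$. Every value of $D^*F$ is $\{0\}$ or empty, but $F$ is not monotone. Here $\operatorname{dom}D^*F(x,1)=\,]-\infty,0]$.

We turn to generalized convexity. The following conditions are modelled on those of Crouzeix and Ferland [8]; see [14, Definition 3.9].

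**Definition 3.7.** Let $f:\Omega\to\mathbb R$ be locally Lipschitz, and put $S_x=\{x'\in\Omega:f(x')\le f(x)\}$.

* **(sdp)** If $x$ is not critical, then $\partial^2\delta_{S_x}(x,y)$ is positive semidefinite for every nonzero $y\in N(x;S_x)$.
* **(cq)** If $x$ is critical, $x-h\in\Omega$ and $f(x-h)<f(x)$, then $f(x+t_kh)\ge f(x)$ for some sequence $t_k\downarrow0$.
* **(cp)** Every critical point is a local minimizer.

If $f$ is $C^2$ and $\nabla f(x)\neq0$, then $\partial^2\delta_{S_x}(x,\nabla f(x))(u)$ equals $\nabla^2f(x)u+\mathbb R\nabla f(x)$ for $u\perp\nabla f(x)$, and it is empty otherwise. So (sdp) reduces to the classical condition on the tangent space.

**Theorem 3.8.** *Let $f:\Omega\to\mathbb R$ be locally Lipschitz. Then:*

(i) *$f$ is quasiconvex if and only if* (sdp) *and* (cq) *hold;*

(ii) *$f$ is pseudoconvex if and only if* (sdp) *and* (cp) *hold.*

**Proof.** (i) If $f$ is quasiconvex, then (cq) is immediate, and (sdp) follows from Lemma 3.2 applied to $N(\cdot\,;\operatorname{cl}S_x)$.

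Conversely, suppose that the maximum of $f$ on a segment $[a,b]$ exceeds both $f(a)$ and $f(b)$. Let $x$ be the maximizer nearest to $b$, and put $h=x-a$. For small $t>0$,
$$f(x-th)\le f(x)\quad\text{and}\quad f(x+th)<f(x).\tag{3.6}$$
By (cq), $x$ is not critical. Thus $f^\circ(x;e)<0$ for some unit vector $e$, and near $x$ the function $f$ decreases along $e$ at a uniform rate.

Rotate coordinates so that $e=e_n$. There are an open cylinder $B\times I$ about $x$, containing no critical point, and a Lipschitz function $g:B\to I$ such that $f(w,s)-f(x)$ has the sign of $g(w)-s$ on the cylinder. In this cylinder $S_x$ coincides with $\operatorname{epi}g$, and $S_{x'}=S_x$ for every $x'\in\operatorname{gph}g$. By (sdp) and Theorem 3.3, $g$ is convex.

By (3.6), $x$ is the midpoint of a point of $\operatorname{epi}g$ and an interior point of $\operatorname{epi}g$. So $x$ is an interior point, which contradicts $x\in\operatorname{gph}g$.

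(ii) Let $f$ be pseudoconvex. Then (cp) holds. If $f$ attains its maximum over $[a,b]$ at $x\in\,]a,b[$, the chain rule gives $y\in\partial_cf(x)$ with $\langle y,a-x\rangle=0$. Hence $f(a)\ge f(x)$. So $f$ is quasiconvex, and (sdp) holds.

Conversely, (cp) implies (cq), so $f$ is quasiconvex by (i). Let $f(a)<f(x)$. We first show that $x$ is not critical. Let $x'$ be the first point of $[a,x]$ with $f(x')=f(x)$. It is not a local minimizer, so it is not critical. If $x'\neq x$, then $x'$ is interior to the convex set $S_x$, because $a$ is. Then $x'$ is a local maximizer and hence critical, a contradiction. Thus $x=x'$ is not critical.

For $a'$ near $a$ and $x''$ near $x$, quasiconvexity gives $f(x''+t(a'-x''))\le f(x'')$ for $0\le t\le1$. Hence $f^\circ(x;a'-x)\le0$. Every $y\in\partial_cf(x)$ is therefore nonzero and satisfies $\langle y,a'-x\rangle\le0$ for all $a'$ near $a$. It follows that $\langle y,a-x\rangle<0$. □

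## 4. Lipschitz functions with zero generalized Hessian

Lipschitz functions with large prescribed subdifferentials were obtained through Baire's theorem by Borwein, Moors and Wang [3]; see [2] for nonconvex limiting subdifferentials. A constant convex subdifferential with more than one point already shows that (1.1) does not imply convexity. However, the generalized Hessian of such a function is not balanced, so a finer test still rejects it.

To defeat every test, we apply the category method to a set whose limiting normal cone is everywhere the whole space. A *cross* with centre $p$ and radius $r>0$ is the set $p+r\bigcup_i[-e_i,e_i]$. An *axial segment* is a nondegenerate segment parallel to a coordinate axis.

**Lemma 4.1.** *Let $n\ge2$, let $U$ be a product of $n$ open intervals, and let $A\subset U$ be finite and nonempty. There are a compact set $K\subset U$ and a dense subset $P\supseteq A$ of $K$ with the following properties.*

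(i) *$K$ is a Lipschitz image of $[0,1]$.*

(ii) *Call $p,q\in P$ adjacent if $[p,q]$ is an axial segment contained in $K$. Each $p\in P$ has an adjacent point in each of the $2n$ directions $\pm e_i$. Any two points of $P$ are joined by a finite chain of adjacent points.*

(iii) *$N(y;K)=\mathbb R^n$ for every $y\in K$.*

**Proof.** Let $P_0$ be the product of the coordinate projections of $A$. Let $K_0\subset U$ consist of all axial segments with ends in $P_0$, together with a small cross at each point of $P_0$.

Suppose that $K_m$ is a connected finite union of axial segments. Near all but finitely many of its points, $K_m$ coincides with a line. Choose a finite set $Q_m$ of such points that meets every segment of length $2^{-m}$ in $K_m$. Obtain $K_{m+1}$ by adding a cross of radius $r_m$ at each point of $Q_m$. Take $r_m$ so small that:

* the added length is at most $2^{-m}$;
* the balls $B(q,2r_m)$, $q\in Q_m$, are disjoint, and each meets $K_m$ in a diameter;
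* $2r_0<\operatorname{dist}(K_0,\mathbb R^n\setminus U)$, and $r_m\le2^{-m-4}r_{m-1}$ for $m\ge1$.

Put $K=\operatorname{cl}\bigcup K_m$ and $P=P_0\cup\bigcup Q_m$. Then $K\subset U$. Every point of $K$ is within distance $\eta_m:=2^{-m-4}r_m$ of $K_{m+1}$.

Each $K_m$ is traced by a closed curve of at most twice its length, and these lengths are bounded. The Arzelà–Ascoli theorem gives (i).

Every axial segment in any $K_m$ meets $P$. This gives the density of $P$ and the first part of (ii). Each point of $Q_m$ is adjacent to a point chosen at an earlier stage, and the points of $P_0$ are joined to one another by chains. This completes (ii).

For (iii), let $v$ be a unit vector with no zero coordinate, and take $m$ so large that $|v_i|\ge2^{-m}$ for all $i$. Let $q\in Q_m$. Since $n\ge2$, there is $e=\pm e_i$ that is perpendicular to the diameter through $q$ and satisfies $\langle v,e\rangle\ge2^{-m}$. Put $b=q+r_me$. The open ball $B(b,r_m)$ meets $K_{m+1}$ only in $]q,b]$.

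Let $y$ maximize $\langle v,\cdot\rangle$ on $K\cap\operatorname{cl}B(b,r_m/2)$. It lies within $\eta_m$ of a point $b-se$ with $s\ge0$, and
$$0\le\langle v,y-b\rangle\le\eta_m-2^{-m}s.$$
Thus $\|y-b\|\le(2^m+1)\eta_m<r_m/2$. So $y$ is a local maximizer on $K$. Hence $v\in\widehat N(y;K)$, with $\|y-q\|<2r_m$.

Every point of $\bigcup K_l$ is a limit of points $q_m\in Q_m$, so $v$ is a limiting normal there. Now (iii) follows, because $N(\cdot\,;K)$ is cone-valued and has closed graph. □

**Theorem 4.2.** *Let $n\ge2$ and let $U\subseteq\mathbb R^n$ be nonempty and open. There is a Lipschitz function $f:\mathbb R^n\to\mathbb R$, with $\partial_cf(x)\subset U$ for all $x$, such that:*

(i) *$\partial^2f(x,y)(u)=\{0\}$ for all $(x,y)\in\operatorname{gph}\partial f$ and all $u\in\mathbb R^n$;*

(ii) *$f$ is quasiconvex on no ball;*

(iii) *$\operatorname{gph}\partial f$ has locally finite Hausdorff measure $\mathcal H^{n+1}$.*

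*Moreover, every concave function $\mathbb R^n\to\mathbb R$ is a locally uniform limit of Lipschitz functions satisfying* (i)–(iii).

**Proof.** We may assume that $U$ is a product of intervals. Take $A$, $K$ and $P$ as in Lemma 4.1. Let $\mathcal A$ be the set of Lipschitz functions $g$ on $\mathbb R^n$ such that

* $\widehat\partial g(x)\subseteq K$ for every $x$;
* on a dense open set, $g$ is locally affine with gradient in $P$.

A regular subgradient of a finite minimum is a regular subgradient of each active function. So $\mathcal A$ contains every finite minimum of affine functions with gradients in $A$.

Let $\mathcal X$ be the closure of $\mathcal A$ under locally uniform convergence. It is completely metrizable, and its members have a common Lipschitz constant. By (F2), their regular subgradients lie in $K$. For open balls $B$ and $V$ with $V\cap K\ne\emptyset$, put
$$\mathcal U(B,V)=\{g\in\mathcal X:\operatorname{gph}\widehat\partial g\cap(B\times V)\ne\emptyset\}.$$
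By (F2), this set is open in $\mathcal X$. We show that it is dense.

Let $g\in\mathcal A$ be affine with gradient $p\in P$ on an open ball $O\subseteq B$ with centre $x_0$, and let $q$ be adjacent to $p$. Choose points $q_1,\dots,q_{2n}$ adjacent to $p$, one in each direction $\pm e_i$, with $q$ among them. For $\varepsilon>0$, define the pyramid
$$b(x)=\min_{1\le j\le2n}\max\{0,\varepsilon+\langle q_j-p,x-x_0\rangle\}.$$
Then $0\le b\le\varepsilon$. For small $\varepsilon$, the support of $b$ is a compact box in $O$.

On $O$, the function $g+b$ is a minimum of convex functions whose subgradients lie in the segments $[p,q_j]\subseteq K$. It is piecewise affine there, with gradients $p,q_1,\dots,q_{2n}$. Hence $g+b\in\mathcal A$, and $g+b$ has gradient $q$ on some ball in $O$. Repeat this along a chain from $p$ to a point of $P\cap V$. The result is a member of $\mathcal U(B,V)$ arbitrarily close to $g$, which proves density.

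By Baire's theorem, a dense set of functions $f\in\mathcal X$ lies in all the sets $\mathcal U(B,V)$ given by balls with rational centres and radii. For such $f$, the set $\operatorname{gph}\widehat\partial f$ is dense in $\mathbb R^n\times K$. Therefore
$$\operatorname{gph}\partial f=\mathbb R^n\times K,\qquad N((x,y);\operatorname{gph}\partial f)=\{0\}\times N(y;K)=\{0\}\times\mathbb R^n.$$
This proves (i) and shows that $\partial_cf\equiv\operatorname{conv}K\subset U$. Assertion (iii) follows from Lemma 4.1(i).

For (ii), suppose that $f$ is quasiconvex on an open ball. For $x,x'$ in this ball, the conditions $y\in\widehat\partial f(x)$ and $\langle y,x'-x\rangle>0$ then imply $f(x')>f(x)$. Since $K$ contains a cross, there are $y_1,y_2\in K$ and $u\in\mathbb R^n$ with $\langle y_1,u\rangle>0>\langle y_2,u\rangle$. By density, we can find $x_1,x_2$ in the ball and $y_i'\in\widehat\partial f(x_i)$ with
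$$\langle y_1',x_2-x_1\rangle>0\quad\text{and}\quad\langle y_2',x_1-x_2\rangle>0.$$
This gives $f(x_2)>f(x_1)>f(x_2)$, which is impossible.

Finally, every concave function is a locally uniform limit of finite minima of affine functions. Each such minimum belongs to $\mathcal A$ for suitable $A$ and $U$. □

By a *pointwise second-order test* we mean an arbitrary set $\mathcal T$ of quadruples $(x,t,y,H)$, where $x,y\in\mathbb R^n$, $t\in\mathbb R$ and $H:\mathbb R^n\rightrightarrows\mathbb R^n$. A function $f$ *passes* $\mathcal T$ if $(x,f(x),y,\partial^2f(x,y))\in\mathcal T$ for all $(x,y)\in\operatorname{gph}\partial f$.

**Corollary 4.3.** *Let $n\ge2$. No pointwise second-order test characterizes convexity, quasiconvexity or pseudoconvexity among Lipschitz functions on $\mathbb R^n$, even among those without critical points.*

**Proof.** Every nonconstant affine function would pass such a test. Apply Theorem 4.2 with $0\notin U$. Each quadruple of the resulting $f$ is also a quadruple of the affine function $f(x)+\langle y,\cdot-x\rangle$. So $f$ passes, although it is not quasiconvex. □

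We next show that the subdifferential graphs in Theorem 4.2 are as small as possible.

**Theorem 4.4.** *Let $f:\Omega\to\mathbb R$ be locally Lipschitz and satisfy (1.1). If $f$ is not convex, then for some $i$ the set $\{(x,y_i):y\in\partial f(x)\}$ has nonempty interior in $\mathbb R^{n+1}$. Consequently, (1.1) characterizes convexity among locally Lipschitz functions with $\mathcal H^{n+1}(\operatorname{gph}\partial f)=0$.*

**Proof.** Let $F=\partial f$. By Lemma 3.1, there is a nonempty open set on which $F$ is nowhere single valued. By (F3), it contains a common continuity point of all the functions $m_{\pm e_i}$. Hence there are $u=e_i$, an open ball $O$ and numbers $\alpha,\beta$ with
$$m_u<\alpha<\beta<-m_{-u}\quad\text{on }O.$$
Fix $c\in\,]\alpha,\beta[$ and an open ball $B\subseteq O$, and put $h=f-c\langle u,\cdot\rangle$. Regular subgradients of $h$ with negative $i$th coordinate occur at a dense set of points of $O$. So do those with positive $i$th coordinate.

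We can therefore choose $a$ and $t>0$ with $a\pm tu\in B$ and $h(a-tu)>h(a)$. This inequality survives small translations of $a$. After such a translation, we may also assume that $b=a+tu$ satisfies $h(b+t'u)>h(b)$ for some small $t'>0$. The minimum of $h$ on $\Sigma=[a-tu,b+t'u]\subset B$ is then attained at neither endpoint.

Let $\ell$ be the line containing $\Sigma$. Minimize $h+k\operatorname{dist}(\cdot,\ell)^2$ over a thin closed cylinder in $B$ with axis $\Sigma$. As $k\to\infty$, the minimizers accumulate only at minimizers of $h$ on $\Sigma$. So they are interior to the cylinder for large $k$. At such a point $h$ has a regular subgradient orthogonal to $u$, that is, $f$ has one with $y_i=c$.

The set of $x\in O$ having some $y\in\partial f(x)$ with $y_i=c$ is thus dense. It is also closed in $O$. Hence the projection in the statement contains $O\times\,]\alpha,\beta[$. The last assertion follows from this and Lemma 3.2. □

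The functions of Theorem 4.2 also cannot be everywhere differentiable.

**Theorem 4.5.** *A differentiable function $f:\Omega\to\mathbb R$, not necessarily locally Lipschitz, is convex if and only if it satisfies (1.1).*

**Proof.** Necessity follows from Lemma 3.2. Assume (1.1). The gradient is of the first Baire class, so it has a dense set of continuity points, and $\partial f$ is a singleton at each of them. By Lemma 3.1, $f$ is convex on every open ball on which it is Lipschitz.

Let $Z$ be the relatively closed set of points near which $f$ is not convex, and suppose that $Z\ne\emptyset$. It is covered by the relatively closed sets
$$Z_k=\{b\in Z:|f(x)-f(b)|\le k\|x-b\|\text{ for all }x\in\Omega\cap B(b,1/k)\}.$$
By Baire's theorem, there are $k$, $a\in Z$ and $0<r<1/(4k)$ with $B(a,4r)\subseteq\Omega$ and $Z\cap B(a,4r)\subseteq Z_k$.

Let $x\in B(a,r)\setminus Z$, and let $b\in Z$ be a nearest point, at distance $d$. On $B(x,d)$, the function $f$ is locally convex, hence convex, and $|f-f(b)|\le2kd$. Thus $\|\nabla f(x)\|\le4k$. On $Z_k$ we have $\|\nabla f\|\le k$. So $f$ is Lipschitz on $B(a,r)$, and therefore convex there. This contradicts $a\in Z$. □

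## 5. Second-order characterization of Asplund spaces

Chieu and Huy [5] showed that positive semidefiniteness of $\widehat\partial^2f$ implies convexity for $C^1$ functions on Hilbert spaces, and this implication remains valid in Asplund spaces. We show that it fails in every other Banach space. The construction uses a lacunary series of Weierstrass type whose amplitudes add up to a nowhere Fréchet differentiable convex function.

Suppose that $X$ is not Asplund. By Stegall's theorem [9, Section VII.2], $X^*$ contains a bounded tree. This is a bounded sequence $(t_j)_{j\ge1}$ such that, for some $\delta>0$,
$$t_j=\tfrac12(t_{2j}+t_{2j+1}),\qquad\|t_{2j}-t_j\|\ge4\delta.$$
After scaling and translating the tree, we may assume that $\|t_j\|\le1$ and $\langle t_j,e\rangle\ge\frac12$ for all $j$ and some unit vector $e\in X$. Put
$$p(x)=\sup_j\langle t_j,x\rangle.$$
For a finite-dimensional subspace $E\subset X^*$, let $E_\perp\subset X$ be its annihilator. Recall that the norm of the restriction of $z\in X^*$ to $E_\perp$ is $\operatorname{dist}(z,E)$.

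**Lemma 5.1.** *For all $x\in X$, $r>0$ and finite-dimensional $E\subset X^*$, there is $h\in E_\perp$ with $\|h\|\le r$ and $p(x+h)+p(x-h)-2p(x)\ge\delta r$.*

**Proof.** Choose unit vectors $x_1,\dots,x_N$ with $\|y\|\le2\max_i|\langle y,x_i\rangle|$ for all $y\in E$. Start at a node whose value at $x$ exceeds $p(x)-\delta r/2$, and descend the tree by fair coin tosses. The values of the successive nodes at $x,x_1,\dots,x_N$ are bounded martingales. So there is a branch along which they all converge and the limit at $x$ exceeds $p(x)-\delta r/2$.

Far along this branch we find a node $t$, with children $t\pm d$, such that
$$\langle t,x\rangle>p(x)-\delta r/2\quad\text{and}\quad\max_i|\langle d,x_i\rangle|\le\delta/4.$$
For $y\in E$,
$$4\delta\le\|d\|\le\|d-y\|+\|y\|\le3\|d-y\|+\delta/2.$$
Hence $\operatorname{dist}(d,E)>\delta$, and there is $h\in E_\perp$ with $\|h\|\le r$ and $\langle d,h\rangle\ge\delta r$. Then
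$$p(x+h)+p(x-h)\ge\langle t+d,x+h\rangle+\langle t-d,x-h\rangle=2\langle t,x\rangle+2\langle d,h\rangle\ge2p(x)+\delta r.\qquad\square$$

**Proposition 5.2.** *If $X$ is not Asplund, there is a nonconvex $C^1$ function $f:X\to\mathbb R$ such that $\langle z,u\rangle=0$ for all $x\in X$, $u\in X^{**}$ and $z\in\widehat\partial^2f(x,\nabla f(x))(u)$.*

**Proof.** *Step 1: the construction.* For $l\ge1$, put
$$p_l(x)=\frac1{l2^l}\log\sum_{j\le l}\exp\big(l2^l\langle t_j,x\rangle\big)-2^{1-l}.$$
These functions are smooth and $1$-Lipschitz. Also $\max_{j\le l}\langle t_j,x\rangle-p_l(x)$ lies in $[2^{-l},2^{1-l}]$, so $p_l$ increases pointwise to $p$. The functions $a_l=p_{l+1}-p_l$ are therefore nonnegative and $2$-Lipschitz, and their sum is $q:=p-p_1$.

Enumerate all pairs of positive integers as $(j(k),l(k))$, $k\ge1$. Put $b_k=2^{-j(k)}a_{l(k)}$, so that $\sum_kb_k=q$. Define
$$f_m(x)=\sum_{k\le m}\lambda_k^{-1}b_k(x)\sin\big(\lambda_k\langle t_{j(k)},x\rangle\big),\qquad f=\lim_mf_m.$$
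Here $\lambda_1=1$ and $\lambda_{m+1}=2^m(\lambda_m+L_m)$, where $L_m$ is a Lipschitz constant of $\nabla f_m$ on the ball $\|x\|\le m$. Such a constant exists, because $f_m$ is a smooth function of finitely many $t_j$.

The gradients $\nabla f_m$ converge pointwise to a mapping $F$ with
$$F(x)=\nabla f_m(x)+\sum_{k>m}b_k(x)\cos\big(\lambda_k\langle t_{j(k)},x\rangle\big)t_{j(k)}+O(2^{-m}),\tag{5.1}$$
where the last term is uniform in $x$. The tails $\sum_{k>m}b_k=q-\sum_{k\le m}b_k$ are continuous and decrease pointwise to zero. Hence $F$ is continuous. By Dini's theorem, the convergence is uniform on segments. It follows that $f$ is $C^1$ and $\nabla f=F$.

We group the tails by direction:
$$T_{m,j}:=\sum_{k>m,\ j(k)=j}b_k=2^{-j}\Big(q-\sum_{k\le m,\ j(k)=j}a_{l(k)}\Big).\tag{5.2}$$
The function $T_{m,j}$ has Lipschitz constant at most $2^{-j}(2m+2)$.

*Step 2: the high frequencies can be prescribed.* Let $\xi$ range over a bounded set, and let $\gamma_j'$ be numbers with $|\gamma_j'|\le T_{m,j}(\xi)$. We claim that there is $\xi'$ with
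$$\|\xi'-\xi\|+\Big\|F(\xi')-\nabla f_m(\xi)-\sum_j\gamma_j't_j\Big\|=O(m2^{-m})\tag{5.3}$$
as $m\to\infty$, uniformly in $\xi$ and $(\gamma'_j)$.

Write $\gamma_j'=c_jT_{m,j}(\xi)$ with $|c_j|\le1$. For $k=m+1,m+2,\dots$, choose $s_k\in[0,4\pi/\lambda_k]$ so that the $k$th cosine in (5.1) equals $c_{j(k)}$ at $\xi+(s_{m+1}+\dots+s_k)e$. This is possible because $\langle t_j,e\rangle\ge\frac12$. Put $\xi'=\xi+\sum_{k>m}s_ke$.

Then $\|\xi'-\xi\|\le8\pi/\lambda_{m+1}$. At $\xi'$, the $k$th cosine differs from $c_{j(k)}$ by at most $8\pi\lambda_k/\lambda_{k+1}\le8\pi2^{-m}$. For large $m$, we also have $\|\nabla f_m(\xi')-\nabla f_m(\xi)\|\le8\pi2^{-m}$. Now (5.3) follows from (5.1), the boundedness of $q$ on bounded sets and the Lipschitz bound for $T_{m,j}$.

*Step 3: the coderivative.* Fix $x$, $u$ and $z\in\widehat D^*F(x,F(x))(u)$, and put
$$\kappa=\sum_j2^{-j}|\langle t_j,u\rangle|.$$
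Let $E_m$ be spanned by $t_1,\dots,t_{N_m}$, where $N_m\ge m$ exceeds $j(k)$ and $l(k)$ for all $k\le m$. Take $h\in(E_m)_\perp$ with $\|h\|\le1/m$, and set $\alpha=p(x+h)-p(x)$. Then $|\alpha|\le1/m$ and $\nabla f_m(x+h)=\nabla f_m(x)$. By (5.2),
$$T_{m,j}(x+h)=T_{m,j}(x)+2^{-j}\alpha.$$

By (5.1), $F(x)=\nabla f_m(x)+\sum_j\gamma_jt_j+O(2^{-m})$ for some numbers with $|\gamma_j|\le T_{m,j}(x)$. Choose $\sigma_j\in\{-1,1\}$ with $\sigma_j\langle t_j,u\rangle\ge0$, and define $\gamma_j'$ by
$$\sigma_j\gamma_j'=\min\{\sigma_j\gamma_j-2^{-j}\alpha,\ T_{m,j}(x)+2^{-j}\alpha\}.$$
Then
$$|\gamma_j'|\le T_{m,j}(x+h),\qquad|\gamma_j'-\gamma_j|\le2^{-j}|\alpha|,\qquad\sigma_j(\gamma_j'-\gamma_j)\le-2^{-j}\alpha.$$
Step 2, applied with $\xi=x+h$, gives a point $x'$ such that
$$x'-x=h+o(1/m),\qquad\|F(x')-F(x)\|=O(1/m),\qquad\langle F(x')-F(x),u\rangle\le-\kappa\alpha+o(1/m).$$
Since $(z,-u)$ is a regular normal to $\operatorname{gph}F$, we conclude that
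$$\langle z,h\rangle+\kappa\,(p(x+h)-p(x))\le o(1/m),\tag{5.4}$$
uniformly for $h\in(E_m)_\perp$ with $\|h\|\le1/m$.

Take $h$ from Lemma 5.1 with $r=1/m$, and add the inequalities (5.4) for $h$ and $-h$. This gives $\kappa\delta/m\le o(1/m)$, so $\kappa=0$. Thus $u$ annihilates every $t_j$. Now (5.4) says that $\operatorname{dist}(z,E_m)\to0$, so $z$ lies in the closed span of the $t_j$. Therefore $\langle z,u\rangle=0$.

The function $-f$ has the same property. Moreover, $f$ is not affine: $\kappa>0$ for $u=e$, so $\widehat\partial^2f(x,\nabla f(x))(e)=\emptyset$. Hence at least one of $f$ and $-f$ is nonconvex. □

**Theorem 5.3.** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is Asplund.*

(ii) *Every $C^1$ function on $X$ whose regular second-order subdifferential is everywhere positive semidefinite is convex.*

(iii) *Every such function without critical points is quasiconvex.*

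**Proof.** Assume (i), let $f$ be as in (ii), and fix $u\in X$. As in (3.1), the continuous function $\varphi=\langle\nabla f(\cdot),u\rangle$ satisfies $\widehat\partial\varphi(x)\subseteq\widehat\partial^2f(x,\nabla f(x))(u)$. By (F1), $\varphi$ is nondecreasing along $u$. So $f$ is convex on every line, which proves (ii). Clearly, (ii) implies (iii).

Suppose that $X$ is not Asplund, and write $X=X_0\oplus\mathbb R$. Then $X_0$ is not Asplund. Take $f:X_0\to\mathbb R$ from Proposition 5.2, and put $g(x,t)=f(x)-t$. This function has no critical point.

Suppose that $(z,\tau)$ belongs to its regular second-order subdifferential at $(x,t)$ in the direction $(u,\omega)$. Varying $t$ gives $\tau=0$, and varying $x$ gives $z\in\widehat\partial^2f(x,\nabla f(x))(u)$. Thus $\langle z,u\rangle+\tau\omega=0$, and $\widehat\partial^2g$ is positive semidefinite. However, the sublevel set $\{g\le0\}=\operatorname{epi}f$ is not convex. So (iii) fails. □

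## References

[1] O. Alvarez, J.-M. Lasry and P.-L. Lions, 'Convex viscosity solutions and state constraints', *J. Math. Pures Appl.* **76** (1997), 265–288.

[2] D. Borwein, J. M. Borwein and X. Wang, 'Approximate subgradients and coderivatives in $\mathbb R^n$', *Set-Valued Anal.* **4** (1996), 375–398.

[3] J. M. Borwein, W. B. Moors and X. Wang, 'Generalized subdifferentials: a Baire categorical approach', *Trans. Amer. Math. Soc.* **353** (2001), 3875–3893.

[4] N. H. Chieu, T. D. Chuong, J. C. Yao and N. D. Yen, 'Characterizing convexity of a function by its Fréchet and limiting second-order subdifferentials', *Set-Valued Var. Anal.* **19** (2011), 75–96.

[5] N. H. Chieu and N. Q. Huy, 'Second-order subdifferentials and convexity of real-valued functions', *Nonlinear Anal.* **74** (2011), 154–160.

[6] N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, 'Coderivative characterizations of maximal monotonicity for set-valued mappings', *J. Convex Anal.* **23** (2016), 461–480.

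[7] F. H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[8] J. P. Crouzeix and J. A. Ferland, 'Criteria for differentiable generalized monotone maps', *Math. Program.* **75** (1996), 399–406.

[9] J. Diestel and J. J. Uhl, *Vector Measures* (American Mathematical Society, Providence, RI, 1977).

[10] H. Gfrerer and J. V. Outrata, 'On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives', *J. Math. Anal. Appl.* **508** (2022), 125895.

[11] P. D. Khanh and V. T. Phat, 'On second-order conditions for quasiconvexity and pseudoconvexity of $\mathcal C^{1,1}$-smooth functions', arXiv:1810.12783.

[12] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I* (Springer, Berlin, 2006).

[13] M. T. Nadi, J. C. Yao and J. Zafarani, 'Second-order characterization of convex functions and its applications', *J. Appl. Anal.* **25** (2019), 49–58.

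[14] M. T. Nadi and J. Zafarani, 'Characterizations of quasiconvex and pseudoconvex functions by their second-order regular subdifferentials', *J. Aust. Math. Soc.* **109** (2020), 217–229.

[15] V. T. Phat and R. T. Rockafellar, 'Convexity characterizations of functions and sets via variational modulus of convexity', arXiv:2611.39392.

[16] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edn (Springer, Berlin, 1993).

[17] R. A. Poliquin and R. T. Rockafellar, 'Tilt stability of a local minimum', *SIAM J. Optim.* **8** (1998), 287–299.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).
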